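\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}_*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{An elementary proof of the error bound for sparse Huber regression under $L$-subexponential covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasai showed that $\ell_1$-penalized Huber regression with $L$-subexponential covariates attains the error bound known for Gaussian covariates, with a sample size of the same order. We give a short proof of this theorem from first principles, with explicit constants. The only concentration estimate is a scalar Chernoff bound, applied at finitely many lattice points. Convexity of the loss then gives a lower bound between these points, through Maurey's sampling and one reflection. The proof needs no chaining, symmetrization, contraction principle or concentration inequality for suprema.
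\end{abstract}

\section{Introduction}
This paper concerns the sparse linear model
\begin{align}
y_i=\bx_i^\top\bbeta^*+\xi_i,\qquad i=1,\dots,n.
\end{align}
The unknown vector $\bbeta^*\in\R^d$ has $s\geq1$ nonzero entries, and $d/s\geq3$. For $\delta\in(0,1)$, put
\begin{align}
r_{d,s}=\sqrt{\frac{s\log(d/s)}{n}},\qquad r_\delta=\sqrt{\frac{\log(1/\delta)}{n}},\qquad \rho=r_{d,s}+r_\delta .
\end{align}
With standard Gaussian covariates and noise, and with $\rho$ small, $\bbeta^*$ can be estimated with $\ell_2$ error of order $\rho$ at confidence level $1-\delta$ \cite{BLT}. Sasai \cite[Theorem 3.1]{Sasai} proved that $\ell_1$-penalized Huber regression achieves the same order when the covariates are only $L$-subexponential and the noise has only a second moment.

We prove that theorem in full, with both its $\ell_1$ and $\ell_2$ bounds and its whole range of tuning parameters, without the theory of empirical processes. The references below serve as credit and comparison. None of their results is used in the proof.

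\section{Related work, the estimation method and key idea}
\subsection{Some definitions}
\begin{definition}[$L$-subexponential random vector]
Write $\|Y\|_{\psi_1}=\inf\{\eta>0:\E e^{|Y|/\eta}\leq2\}$. A centered random vector $\bx\in\R^d$ is $L$-subexponential if $\|\bx^\top\bv\|_{\psi_1}\leq L\,(\E(\bx^\top\bv)^2)^{1/2}$ for all $\bv\in\R^d$.
\end{definition}
If in addition $\E\bx\bx^\top=I$, then for $\bv\neq0$ and integers $p\geq1$,
\begin{align}
\label{e:mom}
\E\exp\left(\frac{|\bx^\top\bv|}{L\|\bv\|_2}\right)\leq2,\qquad\text{and hence}\qquad \E|\bx^\top\bv|^p\leq p!\,L^p\|\bv\|_2^p ,
\end{align}
because $1+t^p/p!\leq e^t$ for $t\geq0$. The case $p=2$ shows that $L^2\geq1/2$.

\subsection{Related work}
Least squares with an $\ell_1$ penalty or constraint was analyzed under subexponential covariates in \cite{SBR,GK}. As explained in \cite{Sasai}, those analyses need $n$ to be of order at least $s\log^2(d/s)$, and the Huber loss removes the extra logarithm.

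The proof in \cite{Sasai} controls two empirical processes. The first is the score at $\bbeta^*$. It is bounded by generic chaining \cite{Dirksen}, together with convex hull and entropy estimates for sparse vectors \cite{PV}. The second measures the curvature of the loss. It requires a truncation, Massart's form of Talagrand's inequality \cite{Massart}, symmetrization, contraction, and chaining again. We keep from \cite{Sasai} the observation that the bounded slope of the Huber loss preserves subexponential tails, and the localization to an intersection of an $\ell_1$ ball and an $\ell_2$ ball. Neither of the two processes appears here.

There is also a general theory of penalized estimators with convex Lipschitz losses. Van de Geer \cite{vdG} avoids chaining and peeling for bounded designs, but uses concentration of suprema, symmetrization and contraction. The bounds for penalized empirical risk minimizers in \cite{ACL,CLL} concern subGaussian or bounded designs and also rest on empirical process estimates. Our last step (Appendix \ref{s:thm}) is the standard localization by convexity found in these works and in \cite{Sasai}. For the Huber loss in particular, see also \cite{SZF,PSZ}, where the rates are expressed through $s\log d$; the latter paper allows subexponential covariates.

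\subsubsection{Other related work}
Our argument combines two known ideas. The first is Maurey's empirical method \cite{Pisier}. Oliveira \cite[Lemma 5.1]{Oliveira} and Lecu\'e and Mendelson \cite[Lemma 2.7]{LM} used it to extend lower bounds on a quadratic form from sparse vectors to general ones. They expand the square, which leaves the norms of the columns of the design matrix to be controlled separately.

The second idea is that a convex function can be bounded from below by extrapolating from its values on a grid. It underlies the convexity lemmas used in the asymptotic theory of $M$-estimators in fixed dimension \cite{Pollard,Niemiro}. What we add is the combination \eqref{e:idea} below, for which we know no earlier reference. It applies to every convex function and involves no column norms.

\subsection{The estimation method and key idea}
Let $h(t)=\max\{-1,\min\{t,1\}\}$, and let $H(t)=\int_0^th(z)\,dz$ be the Huber loss. It is convex and $1$-Lipschitz. Given $\lambda_o,\lambda_s>0$, the estimator of \cite{Sasai} is
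\begin{align}
\label{e:est}
\hat\bbeta\in\argmin_{\bbeta\in\R^d}\left\{\sum_{i=1}^n\lambda_o^2H\left(\frac{y_i-\bx_i^\top\bbeta}{\lambda_o\sqrt n}\right)+\lambda_s\|\bbeta\|_1\right\}.
\end{align}

The main task is to bound the empirical excess loss $F(\bv)$ at $\bbeta^*+\bv$ from below, uniformly over a neighborhood of $\bv=0$. Maurey's method writes $\bv$ as the mean of a random sparse lattice point $U$ with small variance. There are few such points, so a union bound controls $F$ at all of them. However, Jensen's inequality $F(\bv)\leq\E F(U)$ goes in the wrong direction.

To reverse it, reflect $\bv$ through $U$. The point $U$ is the midpoint of $\bv$ and $2\,U-\bv$. Moreover, $2\,U-\bv$ is the conditional mean of $2\,U-U'$, where $U'$ is an independent copy of $U$. Convexity therefore gives
\begin{align}
\label{e:idea}
F(\bv)\geq2\,\E F(U)-\E F(2\,U-U'),
\end{align}
with expectations over $U$ and $U'$ only. The right-hand side evaluates $F$ only at sparse lattice points. At these points $F$ can be compared with $\frac12\|\cdot\|_2^2$, and the resulting lower bound is close to $\frac12\|\bv\|_2^2$.

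\section{Main result and key propositions}
\begin{assumption}
\label{a}
The sequences $\{\bx_i\}_{i=1}^n$ and $\{\xi_i\}_{i=1}^n$ are independent of each other, and
\begin{itemize}
\item[(i)] the $\bx_i$ are i.i.d.\ and $L$-subexponential, with $\E\bx_i=0$ and $\E\bx_i\bx_i^\top=I$;
\item[(ii)] the $\xi_i$ are i.i.d., with $\E\xi_i^2\leq\sigma^2$.
\end{itemize}
\end{assumption}

\begin{theorem}
\label{t}
Let Assumption \ref{a} hold, and let $c_1\geq100$, $c_2\geq0$ and $c_s\geq5c_1$. Suppose that
\begin{align}
\label{e:hyp}
\lambda_o\sqrt n\geq576\sigma L^2,\qquad \lambda_s\sqrt s=c_s\lambda_o\sqrt n\,L\rho,\qquad 320L^4(c_1+c_2+c_s)\rho\leq1 .
\end{align}
Put $r_2=5L\lambda_o\sqrt n\,(c_1+c_2+c_s)\rho$ and $r_1=3\sqrt s\,r_2$. With probability at least $1-2\delta$, every minimizer in \eqref{e:est} obeys
\begin{align}
\label{e:concl}
\|\hat\bbeta-\bbeta^*\|_1\leq15s\lambda_s\leq r_1,\qquad \|\hat\bbeta-\bbeta^*\|_2\leq5\sqrt s\,\lambda_s\leq r_2 .
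\end{align}
\end{theorem}

This contains Theorem 3.1 of \cite{Sasai}, in which $c_1$ and $c_2$ are unspecified, sufficiently large numerical constants. The further hypothesis $\max\{r_{d,s},r_\delta,r_2\}\leq1$ made there is not needed. For $\lambda_o\sqrt n=576\sigma L^2$, the $\ell_2$ error is of order $L^3\sigma(r_{d,s}+r_\delta)$.

We first normalize. Divide $y_i$, $\xi_i$, $\bbeta^*$, $\bbeta$, $\sigma$, $\lambda_o$ and $\lambda_s$ by $\tau=\lambda_o\sqrt n$. This divides the objective in \eqref{e:est} by $\tau^2$ and turns \eqref{e:hyp} and \eqref{e:concl} into equivalent statements. \emph{From now on we assume the hypotheses of Theorem \ref{t}, with $\lambda_o\sqrt n=1$.} Set
\begin{align}
r=5\sqrt s\,\lambda_s=5c_sL\rho,\qquad R=3\sqrt s\,r,\qquad k=300s .
\end{align}
Since $L^2\geq1/2$ and $c_s\geq500$, the conditions \eqref{e:hyp} imply
\begin{align}
\label{e:num}
\sigma\leq\frac1{288},\qquad L^3r\leq\frac1{64},\qquad 30\rho\leq1,\qquad 60L\rho\leq\frac r{40}.
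\end{align}
The empirical excess loss and its mean are the convex functions
\begin{align}
F(\bv)=\frac1n\sum_{i=1}^n\left\{H(\xi_i-\bx_i^\top\bv)-H(\xi_i)\right\},\qquad f(\bv)=\E F(\bv).
\end{align}
We consider them on the sets
\begin{align}
K=\{\bv\in\R^d:\|\bv\|_1\leq R,\ \|\bv\|_2\leq r\},\qquad \Net=\{\bu\in(R/k)\mathbb{Z}^d:\|\bu\|_1\leq3R\}.
\end{align}
The theorem asserts that $\hat\bbeta-\bbeta^*\in K$. It follows from two propositions, of which the first concerns only the finite set $\Net$ and the second is deterministic.

\begin{proposition}
\label{p1}
With probability at least $1-2\delta$,
\begin{align}
\label{e:event}
|F(\bu)-f(\bu)|\leq\frac r{40}\|\bu\|_2\qquad\text{for all }\bu\in\Net .
\end{align}
\end{proposition}

\begin{proposition}
\label{p2}
For every sample satisfying \eqref{e:event},
\begin{align}
\label{e:lower}
F(\bv)\geq\frac25\|\bv\|_2^2-\frac{r^2}6\qquad\text{for all }\bv\in K .
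\end{align}
\end{proposition}

The propositions are proved in Appendix \ref{s:props} and the theorem in Appendix \ref{s:thm}.

\appendix
\section{Proofs of the key propositions}
\label{s:props}
\subsection{Preparation}
\begin{lemma}
\label{l}
We have $f(\bv)\leq\frac12\|\bv\|_2^2$ for all $\bv\in\R^d$, and $f(\bv)\geq\frac9{20}\|\bv\|_2^2$ when $\|\bv\|_2\leq r$.
\end{lemma}
\begin{proof}
The function $h$ is Lipschitz, with derivative $\mathbf 1_{[-1,1]}$ almost everywhere. So Taylor's formula reads
\begin{align*}
H(a-t)-H(a)+t\,h(a)=t^2\int_0^1(1-z)\,\mathbf 1\{|a-zt|\leq1\}\,dz .
\end{align*}
The indicator lies between $1-|a|-z|t|$ and $1$. Hence the right-hand side lies between $\frac12(1-|a|)t^2-\frac16|t|^3$ and $\frac12t^2$. Put $a=\xi_1$ and $t=\bx_1^\top\bv$, and take expectations. We have $\E t^2=\|\bv\|_2^2$, and independence gives $\E[t\,h(a)]=0$ and $\E[|a|t^2]\leq\sigma\|\bv\|_2^2$. Using \eqref{e:mom} with $p=3$, we obtain
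\begin{align*}
\left(\frac{1-\sigma}2-L^3\|\bv\|_2\right)\|\bv\|_2^2\leq f(\bv)\leq\frac12\|\bv\|_2^2 .
\end{align*}
If $\|\bv\|_2\leq r$, then by \eqref{e:num} the factor in parentheses is at least $\frac12-\frac1{576}-\frac1{64}>\frac9{20}$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}
Let $\be_1,\dots,\be_d$ be the standard basis. Each point of $\Net$ is $R/k$ times a sum of $3k$ vectors chosen, with repetition, from $\{0,\pm\be_1,\dots,\pm\be_d\}$. Counting multisets and using $d/s\geq3$, we get
\begin{align}
\label{e:count}
|\Net|\leq\binom{2d+3k}{3k}\leq\left(e+\frac e{450}\cdot\frac ds\right)^{900s}\leq(d/s)^{900s}.
\end{align}

At $\bu=0$ there is nothing to prove. Fix $\bu\neq0$, and let $Y_i=\{H(\xi_i-\bx_i^\top\bu)-H(\xi_i)\}/(L\|\bu\|_2)$. Since $H$ is $1$-Lipschitz, \eqref{e:mom} gives $\E e^{|Y_i|}\leq2$. For $|\theta|\leq1$, the exponential series gives $e^{\theta y}\leq1+\theta y+\theta^2(e^{|y|}-1)$, and so
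\begin{align*}
\E e^{\theta Y_i}\leq1+\theta\,\E Y_i+\theta^2\leq\exp(\theta\,\E Y_i+\theta^2).
\end{align*}
For $0<\theta\leq1$, Markov's inequality applied to $\exp(\pm\theta\sum_i(Y_i-\E Y_i))$ now yields
\begin{align*}
\mathbb{P}\bigl(|F(\bu)-f(\bu)|>2\theta L\|\bu\|_2\bigr)\leq2e^{-n\theta^2}.
\end{align*}
Take $\theta=30\rho$. By \eqref{e:num}, $\theta\leq1$ and $2\theta L\leq r/40$. Also $n\theta^2\geq900s\log(d/s)+\log(1/\delta)$. By \eqref{e:count} and a union bound, \eqref{e:event} fails with probability at most $2\delta$. \qed

\subsection{Proof of Proposition \ref{p2}}
Fix a sample satisfying \eqref{e:event} and a vector $\bv\in K$. We write $\Es$ for expectation over the following auxiliary variables. Let $Z$ equal $R\operatorname{sgn}(v_j)\be_j$ with probability $|v_j|/R$ for $j=1,\dots,d$, and $0$ with the remaining probability. Then $\Es Z=\bv$ and $\|Z\|_2\leq R$. Let $U$ be the average of $k$ independent copies of $Z$, let $U'$ be an independent copy of $U$, and put $W=2\,U-U'$.

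Both $U$ and $W$ take values in $\Net$ and have mean $\bv$. By independence,
\begin{align*}
\Es\|W-\bv\|_2^2=5\,\Es\|U-\bv\|_2^2\leq\frac{5R^2}k=\frac{3r^2}{20}.
\end{align*}
Consequently,
\begin{align}
\label{e:var}
\Es\|U\|_2^2\leq\Es\|W\|_2^2\leq\|\bv\|_2^2+\frac{3r^2}{20}\leq(1.1\,r)^2 .
\end{align}
In particular, $\Es\|U\|_2$ and $\Es\|W\|_2$ are at most $1.1\,r$.

Since $F$ is convex and $\Es[W\mid U]=2\,U-\bv$,
\begin{align*}
2F(U)\leq F(\bv)+F(2\,U-\bv)\leq F(\bv)+\Es[F(W)\mid U].
\end{align*}
Taking expectations, we find
\begin{align*}
F(\bv)&\geq2\,\Es F(U)-\Es F(W)\\
&\stackrel{(a)}{\geq}2\,\Es f(U)-\Es f(W)-\frac r{40}\bigl(2\,\Es\|U\|_2+\Es\|W\|_2\bigr)\\
&\stackrel{(b)}{\geq}2f(\bv)-\frac12\|\bv\|_2^2-\frac{3r^2}{40}-\frac{3.3\,r^2}{40}\\
&\stackrel{(c)}{\geq}\frac25\|\bv\|_2^2-\frac{r^2}6 .
\end{align*}
Here (a) is \eqref{e:event}. Step (b) uses Jensen's inequality $\Es f(U)\geq f(\bv)$, the upper bound of Lemma \ref{l} at $W$, and \eqref{e:var}. Step (c) uses the lower bound of Lemma \ref{l} at $\bv$, and $6.3/40<1/6$. \qed

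\section{Proof of the main theorem}
\label{s:thm}
By Propositions \ref{p1} and \ref{p2}, \eqref{e:lower} holds with probability at least $1-2\delta$. Work on this event. Let $\hat\bbeta$ be any minimizer in \eqref{e:est}, and put $\hat\bv=\hat\bbeta-\bbeta^*$. The convex function
\begin{align*}
\Phi(\bv)=F(\bv)+\lambda_s\bigl(\|\bbeta^*+\bv\|_1-\|\bbeta^*\|_1\bigr)
\end{align*}
satisfies $\Phi(\hat\bv)\leq\Phi(0)=0$. Suppose that $\hat\bv\notin K$. Then the segment from $0$ to $\hat\bv$ meets the boundary of $K$ at a point $\bv$, and $\Phi(\bv)\leq0$ by convexity.

Let $S$ be the support of $\bbeta^*$, and let $\bv_S$ and $\bv_{S^c}$ be the restrictions of $\bv$ to $S$ and to its complement. By \eqref{e:lower} and the triangle inequality,
\begin{align*}
\Phi(\bv)\geq\frac25\|\bv\|_2^2-\frac{r^2}6+\lambda_s\|\bv_{S^c}\|_1-\lambda_s\|\bv_S\|_1 .
\end{align*}
The Cauchy--Schwarz inequality gives $\lambda_s\|\bv_S\|_1\leq\lambda_s\sqrt s\,r=r^2/5$. As $\bv$ is on the boundary of $K$, either $\|\bv\|_2=r$ or $\|\bv\|_1=R$. In the first case, $\frac25\|\bv\|_2^2=\frac25r^2$. In the second, $\lambda_s\|\bv\|_1=\frac35r^2$, so $\lambda_s\|\bv_{S^c}\|_1\geq\frac25r^2$. In both cases,
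\begin{align*}
\Phi(\bv)\geq\left(\frac25-\frac16-\frac15\right)r^2=\frac{r^2}{30}>0,
\end{align*}
which is a contradiction.

Hence $\hat\bv\in K$, that is, $\|\hat\bv\|_1\leq R=15s\lambda_s$ and $\|\hat\bv\|_2\leq r=5\sqrt s\,\lambda_s$. Finally, $r=5c_sL\rho\leq r_2$ and $R=3\sqrt s\,r\leq r_1$. This proves \eqref{e:concl}. \qed

\begin{thebibliography}{99}
\bibitem{ACL} P. Alquier, V. Cottet and G. Lecu\'e. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann. Statist.} 47:2117--2144, 2019.
\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46:3603--3642, 2018.
\bibitem{CLL} G. Chinot, G. Lecu\'e and M. Lerasle. Robust high dimensional learning for Lipschitz and convex losses. \emph{J. Mach. Learn. Res.} 21, 2020. arXiv:1905.04281.
\bibitem{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, 2015.
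\bibitem{GK} M. Genzel and C. Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. \emph{Sampl. Theory Signal Process. Data Anal.} 20:15, 2022.
\bibitem{LM} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19:881--904, 2017. Numbering as in arXiv:1401.2188.
\bibitem{Massart} P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} 28:863--884, 2000.
\bibitem{Niemiro} W. Niemiro. Asymptotics for $M$-estimators defined by convex minimization. \emph{Ann. Statist.} 20:1514--1533, 1992.
\bibitem{Oliveira} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{PSZ} X. Pan, Q. Sun and W.-X. Zhou. Iteratively reweighted $\ell_1$-penalized robust regression. arXiv:1907.04027, 2019.
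\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.
\bibitem{PV} Y. Plan and R. Vershynin. One-bit compressed sensing by linear programming. \emph{Comm. Pure Appl. Math.} 66:1275--1297, 2013.
\bibitem{Pollard} D. Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7:186--199, 1991.
\bibitem{Sasai} T. Sasai. Estimation of sparse linear regression coefficients under $L$-subexponential covariates. arXiv:2304.11958, 2023.
\bibitem{SBR} V. Sivakumar, A. Banerjee and P. Ravikumar. Beyond sub-Gaussian measurements: high-dimensional structured estimation with sub-exponential designs. \emph{Advances in Neural Information Processing Systems} 28, 2015.
\bibitem{SZF} Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115:254--265, 2020.
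\bibitem{vdG} S. A. van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. \emph{IMS Lecture Notes Monogr. Ser.} 55:121--134, 2007.
\end{thebibliography}
\end{document}
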